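# ON THE CONSISTENCY OF NONCONVEX M-ESTIMATORS FOR ARBITRARY DESIGNS: TRUNCATION IN THE REGRESSORS AND IN TIME

Claude

*Autonomous unpublished manuscript*

**Summary.** We study regression M-estimators with a possibly nonconvex loss $\rho$, nonrandom regressors and independent errors. The derivative of $\rho$ is of bounded variation, and identification and domination conditions are maintained. We prove a self-normalized uniform law of large numbers whose constants depend neither on the regressors nor on the sample size. It yields weak consistency whenever the smallest eigenvalue of $\sum x_tx_t'$ diverges, a condition that is necessary if the errors have bounded Fisher information. The main result is that the same condition gives strong consistency of the unconstrained estimator if $\rho(s)/\log\log s\to\infty$. This extends the least squares theorem of Lai, Robbins and Wei to estimators such as the Cauchy and Student maximum likelihood estimators. The rate $\log\log s$ is a threshold. For symmetric, strictly unimodal errors and any such loss that is even, nondecreasing in $|s|$ and of slower growth, some bounded design satisfies the eigenvalue condition and makes the sequence of estimates almost surely unbounded.

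*Key words:* Uniform laws of large numbers, truncation, redescending M-estimators, strong consistency.

## 1. INTRODUCTION

Uniform laws of large numbers (ULLNs) are the usual route to consistency when an objective function is not convex. Much of the work on them has aimed at relaxing what they demand of the regressors. The equicontinuity condition of Hoadley [8] essentially requires bounded regressors, and the Lipschitz condition of Andrews [1] requires moments. Pötscher and Prucha [12] replaced both by a tightness condition, through a truncation of the data. Their example is a regression estimator with the bounded loss $\min\{c,|u|\}$. This leaves open what such an estimator really needs from the regressors.

Consider the model $y_t=x_t'\theta_0+u_t$ with nonrandom $x_t\in\mathbb R^d$, and let $\lambda_n$ be the smallest eigenvalue of $\sum_{t\le n}x_tx_t'$. For least squares with i.i.d. errors of zero mean and finite positive variance, the answer is known. The condition $\lambda_n\to\infty$ is necessary and sufficient for weak consistency, see Drygas [7], and by the theorem of Lai, Robbins and Wei [11] it also gives strong consistency. For convex losses, weak consistency under this condition is due to Zhao, Rao and Chen [17]. Strong consistency has been obtained under rate conditions on the leverages, see Zhao [16].

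Much less is available without convexity. The results known to us, such as those of Chen and Wu [3], Davies [6], Johansen and Nielsen [9] and Smucler [13], assume in one form or another that a positive fraction of the normalized regressors stays away from each hyperplane. Baraud, Birgé and Sart [2] allow any design, but for a different estimator, and their general bounds carry a factor $\log n$.

We show that no such restriction is needed. Under independence and the regularity conditions of Assumption 3 below, the minimizer of $\sum\rho(y_t-x_t'\theta)$ over $\mathbb R^d$ behaves as follows.

* It is weakly consistent whenever $\lambda_n\to\infty$.
* It is strongly consistent whenever $\lambda_n\to\infty$, provided $\rho(s)/\log\log s\to\infty$.
* If $\liminf\rho(s)/\log\log s=0$, then $\lambda_n\to\infty$ does not imply strong consistency. This covers the bounded losses.

The first statement comes from a ULLN, proved by truncating the design. The second requires a new device, a truncation in time. Two parameter values can be spliced: a third one nearly reproduces the fit of the first up to some date, and the fit of the second afterwards. A small nonrandom set of dates serves all sample sizes at once.

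Section 2 contains the ULLN and weak consistency. Section 3 treats strong consistency, primitive conditions and the counterexamples. Section 4 collects comments, and Section 5 gives examples. Proofs are in the appendices.

## 2. TRUNCATION OF THE DESIGN AND A UNIFORM LAW OF LARGE NUMBERS

### 2.1. Truncation of the design

Let $z_1,z_2,\dots$ be independent random elements on a complete probability space, and let $x_1,x_2,\dots\in\mathbb R^d$ be nonrandom. Let $g_t(z,s)$, $s\in\mathbb R$, be jointly measurable with $g_t(z,0)=0$. Put $\mu_t(s)=\mathrm Eg_t(z_t,s)$ and
$$L_n(\theta)=\sum_{t\le n}g_t(z_t,x_t'\theta),\qquad D_n(\theta)=\mathrm EL_n(\theta).$$
Throughout, $\theta$ denotes the deviation from the true parameter. In the regression model $g_t(u_t,s)=\rho(u_t-s)-\rho(u_t)$. We write $\mathrm{TV}$ for total variation over $\mathbb R$.

**Assumption 1.** There is a constant $A\ge1$ such that for all $t$:

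(a) $g_t(z,\cdot)$ is absolutely continuous, with a jointly measurable derivative $\dot g_t$ satisfying $\sup_s|\dot g_t(z,s)|+\mathrm{TV}(\dot g_t(z,\cdot))\le A$.

(b) $V_t=\mathrm{TV}(g_t(z_t,\cdot)-\mu_t)$ satisfies $\mathrm E\exp(V_t/A)\le2$.

(c) $\mu_t(s)\ge A^{-1}\min(1,s^2)$ for all $s$, and $|\mu_t'(s)|\le A\min(1,|s|)$ for almost all $s$.

Part (b) is a domination condition and part (c) an identification condition. Nothing is assumed about the $x_t$. The letter $C$ denotes positive constants that depend only on $A$ and $d$, and may change from line to line.

For a finite set $S\subset\mathbb N$ define
$$|\theta|_S^2=\sum_{t\in S}(x_t'\theta)^2,\qquad W_{S,p}(\theta)=\sum_{t\in S,\ t\le p}[g_t(z_t,x_t'\theta)-\mu_t(x_t'\theta)].$$

**Lemma 1.** *Let Assumption 1 hold, let $B$ be a nonempty compact subset of $\{D_n\le K\}$, and put $e_t=\max_{\theta\in B}|x_t'\theta|$. Then $\sum_{t\le n}\min(1,e_t^2)\le d^2AK$.*

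Thus at most $d^2AK$ observations have to be truncated away, and on the others the fitted values are bounded in the sum of squares. The next lemma handles the two groups.

**Lemma 2.** *Let Assumption 1 hold and let $S$ be finite.*

(a) *There is a random variable $\Lambda_S$, with $\mathrm P(\Lambda_S>C\sqrt r)\le e^{-r}$ for all $r\ge1$, such that*
$$|W_{S,p}(\theta)-W_{S,p}(\xi)|\le\Lambda_S|\theta-\xi|_S\quad\text{for all }p,\theta,\xi.$$

(b) *For $r\ge1$, $\mathrm P\big(\sup_{p,\theta}|W_{S,p}(\theta)|>C(\sqrt{r\,\#S}+r)\big)\le e^{-r}$.*

### 2.2. The uniform law of large numbers

**Theorem 1.** *Under Assumption 1, the following hold for every design and every $n$.*

(a) *For $K,r\ge1$,*
$$\mathrm P\Big(\sup_{D_n(\theta)\le K}|L_n(\theta)-D_n(\theta)|>C(\sqrt{Kr}+r)\Big)\le e^{-r}.$$

(b) *For $k>0$ and $0<\eta\le1$,*
$$\mathrm P\Big(\sup_{D_n(\theta)\ge k}\Big|\frac{L_n(\theta)}{D_n(\theta)}-1\Big|>\eta\Big)\le Ce^{-\eta^2k/C}.$$

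Let $\Theta\subset\mathbb R^d$ be a Borel set containing $0$. To avoid questions of existence and uniqueness we work with the set of near-minimizers
$$\hat\Theta_n=\{\theta\in\Theta:L_n(\theta)\le\inf\nolimits_\Theta L_n+1\}.$$
For $c\in\mathbb R^d$ consider the condition
$$\sum_{t=1}^\infty(x_t'v)^2=\infty\quad\text{for every }v\text{ with }c'v\ne0.\tag{1}$$
By compactness of the unit sphere, (1) holds for all $c$ if and only if $\lambda_n\to\infty$.

**Theorem 2.** *Let Assumption 1 hold. Then:*

(a) $\mathrm P(\sup_{\theta\in\hat\Theta_n}D_n(\theta)>k)\le Ce^{-k/C}$ *for all $n$ and $k>0$.*

(b) *If (1) holds, then $\sup_{\theta\in\hat\Theta_n}|c'\theta|\to0$ in probability.*

*Remark 1.* In [12] the truncation sets are given, and a tightness assumption makes their complements negligible. In Lemma 1 the level set of $D_n$ selects them, and the bound is a fact of linear algebra. A structural result of this kind, that only few coordinates can be large, was used for computational purposes by Clarkson, Wang and Woodruff [4]. Our proof uses Auerbach's basis of maximal volume.

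## 3. STRONG CONSISTENCY AND A DISCUSSION OF THE CONDITIONS

The standard argument for strong consistency shows that $L_n$ is eventually positive away from the origin. It cannot be expected to work under (1) alone. Take $x_t=(1,(t\log t\log\log t)^{-1/2})'$ for large $t$, so that $\lambda_n$ is of order $\log\log\log n$. By the law of the iterated logarithm, adjusting the intercept will infinitely often lower $L_n$ by an amount of order $\log\log n$. This exceeds the entire penalty for a wrong slope. A distant parameter value must therefore be compared with a competitor that retains its accidental gains. The next lemma supplies one.

**Assumption 2.** $\inf_t\mu_t(s)/\log\log|s|\to\infty$ as $|s|\to\infty$.

Let $M(K)$ be the larger of $3$ and $\sup\{|s|:\inf_t\mu_t(s)\le K\}$. Assumption 2 gives $\log\log M(K)=o(K)$.

**Lemma 3 (truncation in time).** *Let Assumptions 1 and 2 hold, let $x_1,\dots,x_{n_0}$ span $\mathbb R^d$, and let $N\ge n_0$ and $K\ge2$. There is a nonrandom set $\mathcal J_K$ of at most $[CK^5\log(KM(K))]^d$ pairs $(m,m')$, with $n_0\le m\le m'\le N$, that has the following property. For each $n\in[n_0,N]$ there is a pair with $m\le n\le m'$ such that, whenever $D_n(\xi)\le K$ and $D_n(\theta)\le K$, some $\zeta\in\mathbb R^d$ satisfies*
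$$|\zeta-\xi|_{[1,m]}\le2K^{-2},\qquad|\zeta-\theta|_{(m,m']}\le2K^{-2}.$$

The bound on the number of pairs depends neither on $N$ nor on the design. This leads to the main result.

**Theorem 3.** *Let Assumption 1 hold, together with one of the following:*

(I) *$\Theta=\mathbb R^d$ and Assumption 2 holds.*

(II) *$\Theta$ is bounded with $0$ in its interior, $\sup_t\|x_t\|<\infty$, and $\lambda_n\to\infty$.*

*Then:*

(a) *For every $n_0$ with $\lambda_{n_0}>0$ (in case (II), every sufficiently large $n_0$) and every $k>0$,*
$$\mathrm P\Big(\sup_{n\ge n_0}\ \sup_{\theta\in\hat\Theta_n}D_{n_0}(\theta)>k\Big)\le C_1e^{-k/C}.$$
*Apart from $A$ and $d$, the constant $C_1$ depends only on the function $M$ in case (I), and on $\sup_{t,\theta\in\Theta}|x_t'\theta|$ in case (II).*

(b) *If (1) holds, then $\sup_{\theta\in\hat\Theta_n}|c'\theta|\to0$ a.s.*

(c) *If $\sup_t\|x_t\|<\infty$ and $\lambda_n\to\infty$, then $\sup_{\theta\in\hat\Theta_n}\|\theta\|=O\big((\lambda_n^{-1}\log\log\lambda_n)^{1/2}\big)$ a.s.*

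We now give primitive conditions for the objective function $\sum w_t\rho(y_t-x_t'\theta)$. The weights $w_t$ are nonrandom and bounded away from zero and infinity.

**Assumption 3.** (a) The $u_t$ are i.i.d. with a bounded even density $f$ that is strictly decreasing on $[0,\infty)$.

(b) $\rho$ is even, nonconstant, nondecreasing on $[0,\infty)$ and absolutely continuous. Its derivative $\psi$ is of bounded variation.

(c) One of the following holds:

* (i) $\rho$ is bounded.
* (ii) $\psi$ is continuously differentiable for large $s$, with $\psi(s)=O(s^{-1})$ and $\psi'(s)=O(s^{-2})$, and $\mathrm E|u_1|^\eta<\infty$ for some $\eta>0$.
* (iii) $\mathrm E\exp(\eta|u_1|)<\infty$ for some $\eta>0$.

**Lemma 4.** *Under Assumption 3, the functions $g_t(u,s)=w_t[\rho(u-s)-\rho(u)]$ satisfy Assumption 1, and $\sup_{t,s}|\mu_t(s)-w_t\rho(s)|<\infty$.*

The next theorem shows that the growth condition in (I) is of the right order. It also shows that neither boundedness condition in (II) can be dropped in general.

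**Theorem 4.** *Let Assumption 3 hold with $w_t\equiv1$.*

(a) *Suppose $\liminf_{s\to\infty}\rho(s)/\log\log s=0$ and $\Theta=\mathbb R^d$. There is a bounded design with $\lambda_n\to\infty$ such that $\limsup_n\inf_{\theta\in\hat\Theta_n}\|\theta\|=\infty$ a.s.*

(b) *Suppose $\rho(0)=0$, $\rho(s)=1$ for $|s|\ge1$, and $\Theta=[-2,2]^3$. There are $\delta>0$ and a design with $\lambda_n\to\infty$ such that $\limsup_n\inf_{\theta\in\hat\Theta_n}\|\theta\|\ge\delta$ a.s.*

Call the estimator weakly (strongly) consistent if $\sup_{\theta\in\hat\Theta_n}\|\theta\|\to0$ in probability (a.s.).

**Corollary 1.** *Let Assumption 3 hold, let $f$ have finite Fisher information, and let $\Theta=\mathbb R^d$.*

(a) *The estimator is weakly consistent if and only if $\lambda_n\to\infty$. If this condition fails, no estimator is consistent for all $\theta_0$.*

(b) *If $\rho(s)/\log\log s\to\infty$, the estimator is strongly consistent if and only if $\lambda_n\to\infty$.*

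## 4. ADDITIONAL COMMENTS

(i) Random regressors that are independent of the whole error sequence are covered by conditioning. They may be trending, integrated or explosive. Lagged dependent variables are not covered.

(ii) Theorems 1–3 use independence only through Lemma 2. They therefore hold for every process that satisfies Assumption 1 and the two inequalities of that lemma. This includes $l$-dependent processes, with constants depending also on $l$: split $S$ into residue classes modulo $l+1$. We do not treat the mixing processes allowed in [12].

(iii) Theorems 2(b) and 3(b), case (I), concern a single contrast. As in [11], the other components of the parameter need not be consistently estimable.

(iv) For the designs of Theorem 4 the estimator is weakly consistent, by Theorem 2. So for bounded losses, unlike least squares, weak and strong consistency require different conditions on the design.

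(v) We do not settle the borderline case $0<\liminf\rho(s)/\log\log s<\infty$. The results concern global near-minimizers with a fixed scale, not arbitrary roots of the estimating equation.

## 5. EXAMPLES

Consider first the estimator in Section 5 of [12]. It minimizes $\sum w_t\min\{c,|y_t-x_t\theta|\}$ over a compact interval, where $x_t$ now denotes the transformed scalar regressor. Let the errors satisfy Assumption 3(a) and have finite Fisher information. Then the estimator is strongly consistent for every $\theta_0$ in the interval if and only if $\sum x_t^2=\infty$.

Necessity follows as in Corollary 1. For sufficiency put $I_n=\sum_{t\le n}\min(1,x_t^2)$, which diverges, and let $n_j$ be the last $n$ with $I_n\le2^j$. With $r=j$, apply Lemma 2(a) to $\{t\le n_j:|x_t|\le1\}$ and Lemma 2(b) to the other $t\le n_j$. The Borel–Cantelli lemma gives $\sup_\Theta|L_n-D_n|=o(I_n)$ a.s. On the other hand, $D_n(\theta)\ge A^{-1}\min(1,\theta^2)I_n$, and consistency follows.

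If the interval is replaced by the real line, weak consistency survives by Theorem 2. Strong consistency can then fail, by Theorem 4(a). The same statements hold for Tukey's biweight.

Next let $\rho(s)=\log(1+s^2/\nu)$ with $\nu>0$. This gives the Student maximum likelihood estimator, and the Cauchy one for $\nu=1$. Let the errors satisfy Assumption 3(a) and have a finite moment of some positive order; they need not be Student. Then Assumption 3(c)(ii) holds, and the global maximizer of the likelihood over $\mathbb R^d$ is strongly consistent for every design with $\lambda_n\to\infty$.

Finally, with the same errors, let $\rho(s)=[\log\log(e^e+s^2)]^\gamma$. The condition $\lambda_n\to\infty$ implies strong consistency over $\mathbb R^d$ if $\gamma>1$, and does not if $0<\gamma<1$.

## APPENDIX A

**Proof of Lemma 1.** We may assume $B\neq\{0\}$. Choose a basis $v_1,\dots,v_j\in B$ of the span of $B$ with maximal absolute determinant. By Cramér's rule, every $\theta\in B$ has coefficients in $[-1,1]$ in this basis. Hence $e_t\le\sum_i|x_t'v_i|$, and
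$$\min(1,e_t^2)\le d\sum_i\min(1,(x_t'v_i)^2)\le dA\sum_i\mu_t(x_t'v_i).$$
Now sum over $t\le n$. ∎

**Proof of Lemma 2.** Let $f_t$ be independent centered random functions with $\sup|f_t|+\mathrm{TV}(f_t)\le U_t$, where $f_t$ and $U_t$ depend only on $z_t$. For nonrandom $\alpha_t$ put
$$Z=\sup_{p,\theta}\Big|\sum_{t\in S,\,t\le p}\alpha_tf_t(x_t'\theta)\Big|.$$
Such suprema are measurable because the probability space is complete. We first show that
$$\mathrm EZ\le C\Big(\sum\alpha_t^2\,\mathrm EU_t^2\Big)^{1/2}.\tag{A.1}$$

Symmetrize with random signs and condition on the $z_t$. Write $f_t=U_t(F_t^+-F_t^-)$, with $F_t^\pm$ nondecreasing and $[0,1]$-valued, and use $F(s)=\int_0^1\mathbf 1\{F(s)>a\}\,da$. Fix $a$ and one of the two signs. Each set $\{s:F_t^\pm(s)>a\}$ is a half-line, empty, or all of $\mathbb R$. Since $j$ affine functions on $\mathbb R^d$ have at most $(2j+1)^d$ sign vectors, the sets
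$$\{t\in S:t\le p,\ F_t^\pm(x_t'\theta)>a\}$$
have at most $(j+1)(2j+1)^d$ traces on any $j$ indices. Their Vapnik–Chervonenkis dimension is therefore at most $C$.

For a class of such dimension, the expected supremum of a sum of random signs with weights $b_t$ is at most $C(\sum b_t^2)^{1/2}$; see [14, Corollary 2.2.8 and Theorem 2.6.4]. Taking $b_t=\alpha_tU_t$ and integrating gives (A.1).

Next, as in Yurinskii [15], write $Z-\mathrm EZ$ as a sum of martingale differences. Omitting the $t$-th summand changes $Z$ by at most $|\alpha_t|U_t$. Hence the $t$-th difference is bounded in absolute value by $|\alpha_t|(U_t+\mathrm EU_t)$.

For (b), take $f_t=g_t-\mu_t$, $\alpha_t=1$ and $U_t=2V_t$. By Assumption 1(b), each difference has conditional moment generating function at most $\exp(Ca^2)$ for $|a|\le1/C$. Chernoff's bound and (A.1) give the claim.

For (a), take $f_t=\dot g_t-\mathrm E\dot g_t$ and $U_t=2A$. Let $\alpha$ run through an orthonormal basis of $\{(x_t'v)_{t\in S}:v\in\mathbb R^d\}$, and let $\Lambda_S$ be the sum of the resulting variables $Z$, of which there are at most $d$. Azuma's inequality and (A.1) give the tail bound. Finally,
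$$W_{S,p}(\theta)-W_{S,p}(\xi)=\int_0^1\sum_{t\in S,\,t\le p}x_t'(\theta-\xi)\,f_t\big(x_t'(\xi+a(\theta-\xi))\big)\,da.$$
Expand $(x_t'(\theta-\xi))_{t\in S}$ in the basis. Its coefficients are at most $|\theta-\xi|_S$ in absolute value. ∎

**Proof of Theorem 1.** (a) Apply Lemma 1 to $B=\{D_n\le K,\ \|\theta\|\le R\}$, and let $S=\{t\le n:e_t\le1\}$. Then $|\theta|_S^2\le d^2AK$ on $B$, and at most $d^2AK$ indices $t\le n$ lie outside $S$. Use Lemma 2(a) with $\xi=0$ on $S$, and Lemma 2(b) on the other indices. The resulting bound does not involve $R$, so we may let $R\to\infty$.

(b) For $j\ge1$ apply (a) with $K=2^jk$ and $r=\eta^2K/C'$. Here $C'\geq 1$ is so large that the bound in (a) is at most $\eta K/2$. This controls the ratio on $\{K/2\le D_n\le K\}$. If $\eta^2k\ge C'$, summing the probabilities over $j$ gives the claim. Otherwise the claim is trivial for large $C$. ∎

**Lemma A1.** *Under Assumption 1 and (1), $\inf\{D_n(\theta):|c'\theta|\ge\delta\}\to\infty$ for every $\delta>0$.*

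*Proof.* Let $V$ be the subspace of those $v$ with $x_t'v=0$ for all large $t$. Choose $t_0$ with $x_t\perp V$ for $t>t_0$. By (1), $c\perp V$.

The infimum is nondecreasing in $n$. If it stays bounded, there are $\theta_n$ with $|c'\theta_n|\ge\delta$ for which $\sum_{t_0<t\le n}\min(1,(x_t'\theta_n)^2)$ is bounded. By projecting we may take $\theta_n\perp V$.

Suppose that $\|\theta_n\|\to\infty$ and $\theta_n/\|\theta_n\|\to v$ along a subsequence. Then $v\notin V$. Each of the infinitely many $t>t_0$ with $x_t'v\ne0$ eventually contributes $1$ to the sum, which is impossible. Hence $(\theta_n)$ has a limit point $\theta$. It satisfies $|c'\theta|\ge\delta$ and, by Fatou's lemma, $\sum\min(1,(x_t'\theta)^2)<\infty$. This contradicts (1). ∎

**Proof of Theorem 2.** On $\hat\Theta_n$ we have $L_n\le1$. So (a) follows from Theorem 1(b) with $\eta=1/2$ when $k>2$, and it is trivial otherwise. Part (b) follows from (a) and Lemma A1. ∎

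**Proof of Lemma 3.** For $n\ge n_0$, the set $B_n=\{D_n\le K\}$ is a compact neighbourhood of $0$. Let $E_n$ be the convex hull of $B_n\cup(-B_n)$, and let $\|\cdot\|_n$ be the norm with unit ball $E_n$. These norms are nondecreasing in $n$. Write $M=M(K)$.

On $B_n$ we have $(x_t'\theta)^2\le M^2\min(1,(x_t'\theta)^2)$ for $t\le n$. By convexity it follows that
$$|\theta|_{[1,n]}\le M\sqrt{AK}\,\|\theta\|_n\quad\text{for all }\theta.\tag{A.2}$$
Put $\varepsilon=K^{-2}$ and $\varepsilon'=\varepsilon/(M\sqrt{AK})$.

Call a triple $(m,m',U)$, with $U$ a subspace, *admissible* if
$$\|a\|_{m'}\le2\|a\|_m\quad\text{and}\quad|a|_{(m,m']}\le\tfrac\varepsilon2\|a\|_m\qquad\text{for all }a\in U.$$
The triple $(n_0,N,\{0\})$ is admissible. Say that an admissible triple *settles* $n\in[m,m']$ if $E_n\subset U+\varepsilon'E_m$.

*Step 1: a settled $n$ has the required property.* For $\theta\in B_n$ choose $T\theta\in U$ with $\|\theta-T\theta\|_m\le\varepsilon'$. Then $|\theta-T\theta|_{[1,m]}\le\varepsilon$ by (A.2). Moreover $\|T\theta\|_m\le2$, so $|T\theta|_{(m,m']}\le\varepsilon$. Now take $\zeta=\theta-T\theta+T\xi$.

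*Step 2: the unsettled $n\in[m,m']$ are covered by at most $q=CK^5\log(KM)$ admissible triples whose subspace has dimension $\dim U+1$.*

The unsettled $n$, if there are any, form an interval $[m,n^*]$. Choose $v\in E_{n^*}$ whose $\|\cdot\|_m$-distance from $U$ exceeds $\varepsilon'$, and let $U'=U+\mathbb Rv$. For $w=a+\gamma v$ with $a\in U$, we have $|\gamma|\le\|w\|_m/\varepsilon'$ and $\|a\|_m\le\|w\|_m+|\gamma|$. Therefore
$$\|w\|_{n^*}\le2\|a\|_m+|\gamma|\le(5/\varepsilon')\|w\|_m\qquad(w\in U').\tag{A.3}$$

Divide $[m,n^*]$, from left to right, into maximal intervals $[p,p']$ such that $\|w\|_{p'}\le2\|w\|_p$ on $U'$. To count them we use the following fact. If $F\subset F'$ are symmetric convex bodies of dimension at most $d$ and $F'\not\subset2F$, then $\operatorname{vol}F\le(1-4^{-d})\operatorname{vol}F'$. Indeed, some linear functional has a maximum over $F'$, attained at $y$ say, that exceeds twice its maximum over $F$. Then $\frac34y+\frac14F'$ lies in $F'\setminus F$.

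Thus the volume of $E_p\cap U'$ falls by at least the factor $1-4^{-d}$ from one left endpoint to the next. By (A.3) it never falls below $(\varepsilon'/5)^d$ times its initial value. So there are at most $1+d4^d\log(5/\varepsilon')$ intervals.

Fix one of them, and let $e_t=\max_{\theta\in B_{p'}}|x_t'\theta|$. Then $|x_t'w|\le e_t\|w\|_{p'}$ for all $w$. Divide $[p,p']$, from left to right, into maximal intervals $[l,l']$ with $\sum_{l<t\le l'}e_t^2\le\varepsilon^2/16$. Every such interval but the last satisfies $\sum_{l<t\le l'+1}\min(1,e_t^2)>\varepsilon^2/16$. By Lemma 1 there are at most $1+16d^2AK/\varepsilon^2$ of them. For $w\in U'$,
$$\|w\|_{l'}\le\|w\|_{p'}\le2\|w\|_l,\qquad|w|_{(l,l']}\le\tfrac\varepsilon4\|w\|_{p'}\le\tfrac\varepsilon2\|w\|_l.$$
So each $(l,l',U')$ is admissible. Multiplying the two counts completes Step 2.

*Step 3.* Apply Step 2 repeatedly, starting from $(n_0,N,\{0\})$. A triple with $U=\mathbb R^d$ settles its whole interval. Hence every $n$ is settled by one of at most $1+q+\dots+q^d$ triples. ∎

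**Lemma A2.** *Let Assumptions 1 and 2 hold, let $\lambda_{n_0}>0$, and let $k>0$. With probability at least $1-C_1e^{-k/C}$ the following is true. For every $n\ge n_0$ and every $\theta$ with $D_{n_0}(\theta)>k$, there is a $\theta^*$ with*
$$L_n(\theta^*)\le L_n(\theta)-2\quad\text{and}\quad D_{n_0}(\theta^*)\le1.$$
*Here $C_1$ depends only on $A$, $d$ and the function $M$.*

*Proof.* It suffices to treat $n\le N$ with a bound that is free of $N$. By enlarging $C_1$ we may assume that $k$ is large.

Consider the levels $K=k,2k,4k,\dots$ Let $\Omega_0$ be the event that, for every level $K$ and every $(m,m')\in\mathcal J_K$,
$$\Lambda_{[1,m]}+\Lambda_{(m,m']}\le C\sqrt K,\tag{A.4}$$
$$L_m(\theta)\ge\tfrac12D_m(\theta)\quad\text{whenever }D_m(\theta)\ge K/8.\tag{A.5}$$
By Lemma 2(a) and Theorem 1(b), a given pair violates these conditions with probability at most $Ce^{-K/C}$. By Lemma 3 and Assumption 2, $\log\#\mathcal J_K=o(K)$. Hence $\mathrm P(\Omega_0)\ge1-C_1e^{-k/C}$. We argue on $\Omega_0$, with $n\in[n_0,N]$ fixed.

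*Splicing.* At level $K$, let $(m,m')$ be the pair that Lemma 3 assigns to $n$. Write $[\xi,\theta]$ for the vector $\zeta$ of that lemma.

Suppose that $S\subset[1,n]$, $D_n(\theta)\le K$ and $|\zeta-\theta|_S\le2K^{-2}$. Then Assumption 1(c) and the Cauchy–Schwarz inequality give
$$\sum_{t\in S}|\mu_t(x_t'\zeta)-\mu_t(x_t'\theta)|\le A|\zeta-\theta|_S\big(\sqrt{AK}+|\zeta-\theta|_S\big)\le CK^{-3/2}.$$
Apply this on $(m,n]$, and with $\xi$ in place of $\theta$ on $[1,m]$. By (A.4), the corresponding differences of centered partial sums are also at most $CK^{-3/2}$. Since $k$ is large, we obtain, for $G\in\{L,D\}$ and all $p\le n$,
$$\big|G_p([\xi,\theta])-G_{p\wedge m}(\xi)-G_p(\theta)+G_{p\wedge m}(\theta)\big|\le1/K.\tag{A.6}$$

*Claim $H(K)$.* If $D_n(\theta)\le K/2$ and $D_{n_0}(\theta)>k-1/K$, then there are $\tau\in[n_0,n]$ and $\theta^*$ such that $L_\tau(\theta)\ge3+1/K$ and
$$|G_p(\theta^*)-G_p(\theta)+G_{p\wedge\tau}(\theta)|\le1-3/K\qquad(G\in\{L,D\},\ p\le n).\tag{A.7}$$

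We prove this by induction over the levels. $H(k)$ is vacuous, because $D_n\ge D_{n_0}$. Let $K\ge2k$, assume $H(K/2)$, and let $\theta$ satisfy the hypotheses of $H(K)$.

Suppose first that $D_m(\theta)\ge K/8$. Take $\tau=m$ and $\theta^*=[0,\theta]$. Then $L_\tau(\theta)\ge K/16\ge4$ by (A.5), and (A.7) follows from (A.6).

Suppose next that $D_m(\theta)<K/8$. Put $a=[\theta,0]$. By (A.6),
$$|G_p(a)-G_{p\wedge m}(\theta)|\le1/K\qquad(p\le n).\tag{A.8}$$
Thus $D_n(a)\le K/4$ and, since $m\ge n_0$, also $D_{n_0}(a)>k-2/K$. So $H(K/2)$ applies to $a$ and yields $\tau'$ and $a^*$. In particular $D_n(a^*)\le D_n(a)+1\le K$. We may therefore define, at level $K$,
$$\theta^*=[a^*,\theta],\qquad\tau=\tau'\wedge m.$$

By (A.8), $L_\tau(\theta)\ge L_{\tau'}(a)-1/K\ge3+1/K$. By (A.6) and $H(K/2)$, the quantity $G_p(\theta^*)$ differs by at most $1/K+(1-6/K)$ from
$$G_{p\wedge m}(a)-G_{p\wedge\tau}(a)+G_p(\theta)-G_{p\wedge m}(\theta).$$
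By (A.8), this expression differs by at most $2/K$ from $G_p(\theta)-G_{p\wedge\tau}(\theta)$. This proves (A.7), and hence $H(K)$.

Now let $D_{n_0}(\theta)>k$. Apply $H(K)$ at a level $K\ge2D_n(\theta)$. Use (A.7) with $G=L$, $p=n$, and then with $G=D$, $p=n_0$. This gives the two inequalities of the lemma. ∎

**Proof of Theorem 3.** (a) In case (I) this is immediate from Lemma A2.

In case (II), choose $R\ge1$ with $|x_t'\theta|\le R$ for all $t$ and $\theta\in\Theta$. Replace $g_t(z,s)$ by $g_t(z,s)+(|s|-R)_+$. This leaves $L_n$ and $D_n$ unchanged on $\Theta$. The new functions satisfy Assumption 2, and Assumption 1 with $A+3$ in place of $A$. By Lemma A1, $\{D_{n_0}\le1\}\subset\Theta$ for large $n_0$. So the competitor $\theta^*$ of Lemma A2 belongs to $\Theta$, and the bound follows.

(b) In case (I) we may replace $\mathbb R^d$ by the span of the $x_t$, which contains $c$ by (1). Given $\delta$ and $k$, Lemma A1 provides an $n_0$ such that $D_{n_0}(\theta)>k$ whenever $|c'\theta|\ge\delta$. By (a),
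$$\mathrm P\Big(\limsup_n\sup_{\theta\in\hat\Theta_n}|c'\theta|>\delta\Big)\le C_1e^{-k/C}.$$
Now let $k\to\infty$.

(c) Put $b=\max(1,\sup_t\|x_t\|^2)$. Then $D_n(\theta)\ge\lambda_n\min(1,\|\theta\|^2)/(Ab)$. Let $n_j$ be the first $n$ with $\lambda_n\ge2^j$, and apply (a) with $n_0=n_j$ and $k=2C\log j$. By the Borel–Cantelli lemma, a.s. for all large $j$,
$$\min(1,\|\theta\|^2)\le2AbC\,2^{-j}\log j\qquad(n\ge n_j,\ \theta\in\hat\Theta_n).$$
For given $n$, take the $j$ with $2^j\le\lambda_n<2^{j+1}$. ∎

**Proof of Lemma 4.** We may take $w_t=1$. Assumption 1(a) is clear.

Put $v(u)=\int|\psi(u-s)-\psi(-s)|\,ds$. This is the total variation of $s\mapsto g(u,s)-\rho(s)+\rho(0)$, a function that vanishes at $0$. Hence
$$V_t\le v(u_t)+\mathrm Ev(u_t),\qquad|\mu(s)-\rho(s)+\rho(0)|\le\mathrm Ev(u_1).$$
In case (i), $v\le2\,\mathrm{TV}(\rho)$. In case (iii), $v(u)\le\mathrm{TV}(\psi)|u|$. In case (ii), splitting the integral at $|s|=2|u|$ gives $v(u)=O(\log(2+|u|))$. In each case $v(u_1)$ has an exponential moment. This proves Assumption 1(b) and the last assertion.

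Since $\mathrm E\psi(u_1)=0$,
$$|\mu'(s)|=|\mathrm E\psi(u_1-s)-\mathrm E\psi(u_1)|\le(\sup f)\,\mathrm{TV}(\psi)\,|s|.$$
Also $|\mu'|\le\sup|\psi|$. For $s>0$,
$$\mu'(s)=\int_0^\infty\psi(a)[f(a-s)-f(a+s)]\,da,$$
and the integrand is nonnegative. There is an interval $[a_0,a_1]\subset(0,\infty)$ on which $\psi\ge\psi_0>0$. For small $s$ it contributes at least $2s\psi_0[f(a_0+s)-f(a_1-s)]$, which exceeds a positive multiple of $s$. Since $\mu$ is even, Assumption 1(c) follows. ∎

**Proof of Corollary 1.** Sufficiency follows from Lemma 4 and Theorems 2 and 3.

Necessity is the classical argument of Kakutani [10]. If $\lambda_n$ is bounded, some $v\ne0$ has $\sum(x_t'v)^2<\infty$. Let $I$ be the Fisher information, and scale $v$ so that $I\sum(x_t'v)^2\le4$. The Hellinger affinity between $f$ and its shift by $s$ is at least $1-Is^2/8$. So the laws of $(y_1,\dots,y_n)$ under $\theta_0$ and $\theta_0+v$ have affinity at least $1/2$ for all $n$. No estimator is consistent at both points. The law of $\hat\Theta_n$ does not depend on $\theta_0$, so our estimator is consistent at none. ∎

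## APPENDIX B

Here we prove Theorem 4. Take $\psi$ right-continuous, and put $G_i(s)=\sum_{t\le i}g(u_t,s)$.

**Lemma B1.** *Under Assumption 3 there is a $c_0>0$ such that*
$$\mathrm P\Big(\min_{i\le\ell}\min_{|s|\le1}G_i(s)\le-c_0\log\log\ell\Big)\to1\qquad(\ell\to\infty).$$

*Proof.* The $\psi(u_t)$ are bounded and centered, with variance $\sigma^2>0$. Let $S_i$ be their partial sums, and put $b=\log\log\ell$. The theorem of Darling and Erdős [5] implies that $\max_{i\le\ell}S_i/(\sigma\sqrt{2ib})\to1$ in probability. The same theorem shows that the maximum over $i\le(\log\ell)^4$ tends to $0$. So, with probability tending to one, $S_i\ge\sigma\sqrt{ib}$ for some $i\in[(\log\ell)^4,\ell]$.

For $s>0$ we have $g(u_t,s)\le-s\psi(u_t)+sR_t(s)$, where $R_t(s)$ is the variation of $\psi$ on $[u_t-s,u_t]$. The $R_t(s)$ are uniformly bounded, and $\mathrm ER_t(s)\le c_1s$ for some $c_1>0$.

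Put $s_i=\sigma(4c_1)^{-1}\sqrt{b/i}$. In the above range of $i$ and for large $\ell$, we have $s_i\le1$ and $is_i\ge(\log\ell)^2$. By Chernoff's bound, with probability tending to one, $\sum_{t\le i}R_t(s_i)\le2c_1is_i$ for all these $i$. For the index found above,
$$G_i(s_i)\le-s_i\sigma\sqrt{ib}+2c_1is_i^2=-\sigma^2b/(8c_1).\qquad∎$$

Both designs are built in stages $h=1,2,\dots$ At stage $h$, let $N$ be the number of earlier observations. Call an event *likely* if its probability is at least $1-2^{-h}$. Each stage ends with $d$ observations whose regressors are the unit vectors, so that $\lambda_n\to\infty$.

**Proof of Theorem 4(a).** It suffices to take $d=1$. Other coordinates will enter only through their unit vectors, so the objective function separates.

Suppose the earlier regressors lie in $[0,1]$. Append $\ell=\lfloor(R/h)^2\rfloor$ observations with $x_t=1/R$, and let $S$ be their index set. For $|\theta|\le h$ we have $|\theta|_S\le1$. Since $\mu\ge0$,
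$$\inf_{n\in S}\ \inf_{|\theta|\le h}L_n(\theta)\ge-\sum_{t\le N}V_t-\Lambda_S.$$
The right side is bounded in probability as $R\to\infty$.

On the other hand, by Lemmas 4 and B1, with probability tending to one,
$$\inf_{n\in S}\ \inf_{|\theta|\le R}L_n(\theta)\le\sum_{t\le N}V_t+N\rho(R)+O(1)-c_0\log\log\ell.$$
The right side tends to $-\infty$ along a sequence of $R$ with $\rho(R)=o(\log\log R)$. So for a suitable $R$ it is likely that $\hat\Theta_n$ misses $[-h,h]$ for some $n\in S$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 4(b).** The idea is to create many clusters of observations, one of which is misleading about $\theta_1$. Accidental gains in $\theta_3$ then force the estimator to rely on each cluster in turn.

Fix $\delta\in(0,1)$ such that $\rho\le1/3$ on $[-\delta,\delta]$ and $\rho\ge2/3$ on $[1-3\delta,1+3\delta]$. A stage consists of clusters $j=1,\dots,J$ of sizes $\nu_j$, followed by a tail of observations with regressor $(0,0,1)'$. The first $\kappa=3(N+3)$ observations of each cluster are called *marked*. We make four choices.

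1. Call a cluster *misleading* if all its marked errors are within $\delta$ of $1$. Choose $J$ so that it is likely that some cluster is misleading.

2. Let $H_j(w)=\sum[1-\rho(u_t-w)]$, summed over the unmarked observations of cluster $j$. By Theorem 1(b), we can choose $\nu_1,\nu_2,\dots$ successively so that it is likely that, for all $j$,
$$H_j(0)\ge\sup_{|w|>\delta}H_j(w)+N+\kappa+3+\sum_{j'<j}\nu_{j'}.\tag{B.1}$$

3. Choose $B$ so that it is likely that all cluster errors lie in $[-B,B]$. Put $\Delta=2(B+3)$ and $T=N+\sum\nu_j$.

4. Let $G_i$ now refer to the errors of the tail. By Lemma B1, $\liminf_i\min_{|z|\le1}G_i(z)=-\infty$ a.s. By Theorem 1(b) and the Borel–Cantelli lemma, $\sup\{|z|:G_i(z)\le0\}\to0$ a.s. Start with $a_1=1$ and $\beta_1=0$. Given $a_j$, choose $\ell_j$ so that, with probability at least $1-2^{-h}/J$, some $i\le\ell_j$ satisfies
$$\min_{|z|\le1}G_i(z)<-T-2,\qquad G_i(z)>0\ \text{ for }|z|>a_j.\tag{B.2}$$
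Put $b_j=\min(a_j,1/(A\ell_j))$. If $j<J$, put $\beta_{j+1}=\Delta/b_j$, and choose $0<a_{j+1}\le b_j$ with $A\nu_{j+1}^2\beta_{j+1}a_{j+1}\le1/2$. The tail has length $\max_j\ell_j$.

Now choose $\Gamma$ with $\Gamma b_J/J\ge\Delta+2\max_j\nu_j\beta_j$. Give the $i$-th observation of cluster $j$ the regressor defined by
$$x'\theta=\theta_1\mathbf 1\{i\le\kappa\}+\Gamma(\theta_2-j\theta_3/J)-i\beta_j\theta_3.$$

Assume that the four likely events occur, and let cluster $j$ be misleading. Let $n$ be a sample size in the tail at which (B.2) holds for this $j$, and let $\theta\in\hat\Theta_n$. The total loss outside the tail lies in $[0,T]$. So the tail contributes less than $-1$ at $\theta_3$, and therefore $b_j\le|\theta_3|\le a_j$.

Call a cluster observation *active* if its loss is below $1$. For an active observation, the last two terms of $x'\theta$ sum to less than $\Delta/2$ in absolute value. Our choices have three consequences:

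* At most one cluster has active observations.
* A cluster $j'>j$ has at most one active observation, since $\beta_{j'}|\theta_3|\ge\Delta$.
* Dropping the terms $i\beta_j\theta_3$ changes the loss of cluster $j$ by at most $1/2$.

Let $F(\theta)$ be the sum of $1-\rho(u_t-x_t'\theta)$ over all clusters, and put $w=\Gamma(\theta_2-j\theta_3/J)$. The point $\theta^\circ=(0,j\theta_3/J,\theta_3)$ belongs to $\Theta$, has the same tail loss as $\theta$, and satisfies $F(\theta^\circ)\ge H_j(0)-1/2$.

If cluster $j$ has no active observation at $\theta$, then $F(\theta)\le1+\sum_{j'<j}\nu_{j'}$. If it has one and $|w|>\delta$, then $F(\theta)\le H_j(w)+\kappa+1/2$. In both cases (B.1) gives $F(\theta^\circ)-F(\theta)>N+1$. This contradicts $\theta\in\hat\Theta_n$, because the loss of the earlier observations varies by at most $N$. So only cluster $j$ is active, and $|w|\le\delta$.

Suppose that $|\theta_1|\le\delta$, and replace $\theta_1$ by $1-w\in[-2,2]$. The loss of the marked observations of cluster $j$ falls by at least $\kappa/3-1=N+2$. The loss of no other cluster or tail observation rises, and the loss of the earlier observations rises by at most $N$. This again contradicts $\theta\in\hat\Theta_n$.

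Hence $|\theta_1|>\delta$ throughout $\hat\Theta_n$. By the Borel–Cantelli lemma, a.s. such an $n$ exists in all but finitely many stages. ∎
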